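# Over-Parameterized Score Matching Learns Gaussian Mixtures by Expelling Redundant Components

Claude

*Autonomous unpublished manuscript*

## Abstract

When an over-parameterized score model is fitted to a single Gaussian, gradient descent can send all but one of its parameters to infinity. We show that this behavior lets score matching learn mixtures with an unknown number of components. The ground truth is a mixture of $m$ identity-covariance Gaussians in high dimension $d$. The student has $n$ means, initialized at random data points and trained by plain gradient descent on the population loss. For nearly balanced weights and $n=\Theta(m\log m)$, we prove that separation $\tilde\Omega(d^{1/4})$ suffices: exactly one parameter settles at each true center, up to an exponentially small error, and the other $n-m$ diverge. For equal weights the recovery is exact and the loss tends to zero. The guarantee covers instances on which gradient EM provably stalls for exponentially many steps. The exponent $1/4$ is optimal, since below it exactly one parameter survives. The proofs rest on an entropy identity for the gradient, which shows that rarely used components are repelled.

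## 1 Introduction

Diffusion models are trained by score matching (Song & Ermon, 2019; Ho et al., 2020), usually with far more parameters than the data require. Gaussian mixtures are the standard test case for understanding why this nonconvex problem can be solved. Shah et al. (2023) proved convergence from random initialization for two components, and from a warm start for more. Their student must have the correct number of components.

Zhang et al. (2025) began the study of the over-parameterized case, with a single Gaussian as the ground truth. They found that, from a distant random initialization, one parameter converges while the rest diverge. They left multi-component ground truths as an open problem. The divergence has since been treated as a defect of the objective (Tyurin, 2026).

More is known for gradient EM, the likelihood counterpart of score matching. It converges globally at separation of order $\sqrt{dn}$ (Zhou et al., 2025). It can fail at separation $d^{1/2-\alpha}$ when one component is heavier than the others, even slightly (Zhang et al., 2026). This leads to our question:

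*Does over-parameterized score matching learn a mixture with an unknown number of components, and how much separation does it need?*

We answer it in dimension $d\ge\mathrm{poly}(n)$, with the same student, loss and update as Zhang et al. (2025).

- **Recovery and pruning (Theorem 3.1).** Exactly $m$ parameters converge, one for each true center, and all others diverge. The algorithm does not know $m$ and has no pruning step. Separation $\tilde\Omega(d^{1/4})$ suffices for nearly balanced weights, and $\Omega(\sqrt d)$ suffices for arbitrary weights.
- **An advantage over gradient EM (Corollary 3.2).** On the equidistant instances of Zhang et al. (2026) with a small fixed imbalance, score matching succeeds in polynomially many steps, while gradient EM needs exponentially many.
- **A matching lower bound (Theorem 3.3).** If the centers are closer than order $d^{1/4}$, the student collapses permanently to one Gaussian.
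- **A repulsion principle (Lemma 2.1).** An exact identity relates the score matching gradient to the gradient EM gradient. It explains both the pruning and the advantage over gradient EM.

### 1.1 Related Works

**Score Matching for Gaussian Mixtures.** Besides the works above, Tyurin (2026) proves global convergence under polylogarithmic separation for the *reverse* Fisher divergence, which averages over samples from the student. He also writes the update in a matrix form like the one we use. We study the standard loss, which averages over the data. To our knowledge, no earlier result shows that plain gradient descent on this loss recovers three or more components from random initialization.

**EM and Gradient EM.** Xu et al. (2024) analyze over-parameterized gradient EM for one Gaussian. We use their form of its gradient, which builds on Chen et al. (2024). Our three-stage outline follows that of Zhang et al. (2026) for gradient EM: a leader emerges in each cluster, travels toward the data, and stays there. Their conclusions hold on a finite time interval, and their leaders do not synchronize. The synchronization and the infinite-time analysis are the main new parts of our proof.

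**Other Algorithms.** Dasgupta & Schulman (2000) reach separation of order $d^{1/4}$, for general weights, with two rounds of EM and an explicit pruning step that uses $m$. Spectral and moment methods need less separation (Vempala & Wang, 2004; Liu & Li, 2022). Our subject is the unmodified gradient method.

### 1.2 Key Challenges

**The optimum can lie at infinity.** Suppose the true weights are equal and $m$ does not divide $n$. Then no finite parameter has zero loss. We must rule out, for all time, that a redundant parameter returns or becomes trapped between clusters.

**The clusters do not decouple.** Each parameter starts at distance about $\sqrt d$ from its center, which is much larger than the separation. Parameters of heavier clusters move faster and begin to take data from their neighbors. We must show that the dynamics stop this takeover.

### 1.3 Preliminaries

**Our Setting.** The Ornstein–Uhlenbeck process at noise level $t$ multiplies the centers of an identity-covariance mixture by $e^{-t}$. We fix $t$ and absorb this factor. The ground truth is then
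$$q=\sum_{a=1}^m\pi_a\,\mathcal N(\mu_a^*,I_d),$$
with distinct centers and positive weights. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest distances between centers, with $\Delta=\infty$ if $m=1$. The *imbalance* is $\varepsilon=\pi_{\max}/\pi_{\min}-1$.

The student score is $\boldsymbol v(x)-x$, where
$$\boldsymbol v(x)=\sum_{i=1}^n w_i(x)\mu_i,\qquad w_i(x)=\frac{e^{-\|x-\mu_i\|^2/2}}{\sum_j e^{-\|x-\mu_j\|^2/2}}.$$
The loss and the update are
$$\mathcal L(\boldsymbol\mu)=\mathbb E_{x\sim q}\|\boldsymbol v(x)-x-\nabla\log q(x)\|^2,\qquad \boldsymbol\mu^{(\tau+1)}=\boldsymbol\mu^{(\tau)}-\eta\nabla\mathcal L(\boldsymbol\mu^{(\tau)}).$$
We draw $\mu_1^{(0)},\dots,\mu_n^{(0)}$ independently from $q$.

**Reduction to Single Gaussians.** For $\theta=(\theta_1,\dots,\theta_N)$ and a standard Gaussian $z$, put
$$h_i=\theta_i^\top z-\tfrac12\|\theta_i\|^2,\qquad w_i=\frac{e^{h_i}}{\sum_je^{h_j}},\qquad \ell(\theta)=\mathbb E\Big\|\sum_iw_i\theta_i\Big\|^2.$$
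The vector $x+\nabla\log q(x)$ is the posterior mean of the center that generated $x$. Hence, as in Vincent (2011),
$$\mathcal L(\boldsymbol\mu)=\sum_a\pi_a\,\ell(\mu_1-\mu_a^*,\dots,\mu_n-\mu_a^*)-c_q,\tag{1}$$
where $c_q$ depends only on $q$.

## 2 Warm Up: Why Score Matching Repels

Let $N\le d$. Take $z$ on an $N$-dimensional subspace that contains every $\theta_i$, and let $\phi$ be its density. Define
$$M_{ij}=\mathbb E[w_iw_j],\qquad \Lambda_{ij}=\log(1/M_{ij}),\qquad \nu_{ij}=\phi\,w_iw_j/M_{ij}.$$
Write $\mathrm{Ent}$ for differential entropy, and let $H(w)=-\sum_lw_l\log w_l$.

**Lemma 2.1.** *We have $\nabla_{\theta_i}\ell=2\sum_jQ_{ij}\theta_j$, where $\sum_{i,j}Q_{ij}=1$ and*
$$Q_{ij}=M_{ij}\Big(1-\Lambda_{ij}+\mathrm{Ent}(\phi)-\mathrm{Ent}(\nu_{ij})+2\,\mathbb E_{\nu_{ij}}H(w)\Big).$$
*If $d\ge30$ and $\min_l\|\theta_l\|\le2\sqrt d$, then*
$$1-\Lambda_{ij}\ \le\ Q_{ij}/M_{ij}\ \le\ 1-\Lambda_{ij}+3N\log(d+\Lambda_{ij}).\tag{2}$$

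The gradient used by gradient EM is $\sum_jM_{ij}\theta_j$, and all its coefficients are positive. By (2), score matching replaces each sufficiently small coefficient $M_{ij}$ by roughly $-M_{ij}\log(1/M_{ij})$. Weak attraction thus becomes repulsion, whatever the geometry of the parameters. The proof is in Appendix B.

## 3 Convergence for Gaussian Mixtures

Throughout, $C_0$ is a sufficiently large universal constant, and
$$\delta\in(0,1/2),\qquad d\ge(n/\delta)^{C_0},\qquad 0<\eta\le1/d.$$

### 3.1 Separation above $d^{1/4}$ Ensures Recovery

**Theorem 3.1.** *Let $n\ge C_0\log(m/\delta)/\pi_{\min}$ and $k=2n\pi_{\max}$. Assume that*
$$\Delta^2\ge C_0k^3\sqrt d\,\log d,$$
*and that at least one of the following holds:*

- *(B1) $\ \varepsilon\le\big(\Delta/(m\Delta_{\max})\big)^{C_0}$;*
- *(B2) $\ \Delta^2\ge C_0\,d\min\{1,\varepsilon\}$.*

*Then, with probability at least $1-\delta$, there are distinct indices $i_1,\dots,i_m$ and a time $T=O(\log d/(\eta\pi_{\min}))$ with the following properties.*

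1. *Each $\mu_{i_a}^{(\tau)}$ converges to a point $\hat\mu_a$ with $\|\hat\mu_a-\mu_a^*\|\le e^{-\Delta^2/500}$. For $\tau\ge T$,*
$$\|\mu_{i_a}^{(\tau)}-\hat\mu_a\|\le\sqrt d\,(1-\eta\pi_{\min})^{\tau-T}+e^{-d/2000}.$$
2. *Every other parameter stays at distance at least $\sqrt d/2$ from all centers, and its norm tends to infinity.*
3. *For $\tau\ge T$, we have $|\mathbb E_qw_{i_a}-\pi_a|\le2n\,e^{-\min\{\Delta^2,d\}/512}$.*
4. *If the true weights are equal, then $\hat\mu_a=\mu_a^*$ and $\mathcal L(\boldsymbol\mu^{(\tau)})\to0$.*

Equal weights always satisfy (B2), so they need no bound on $\Delta_{\max}$. If $\varepsilon\le1$ and $n=\Theta(m\log(m/\delta))$, then $k$ is logarithmic and the first separation condition reads $\Delta=\tilde\Omega(d^{1/4})$. The imbalance allowed by (B1) does not depend on $d$. By part 3, both $m$ and the true weights can be read off at time $T$.

**Proof Sketch.** The full proof is in Appendix C.

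*Stage 1: a leader emerges.* The parameters drawn from one cluster compete for its data. A comparison inequality shows that the closest one increases its lead until the others are negligible.

*Stage 2: the leaders move together.* Each leader approaches its center at a rate proportional to $\pi_a$. Under (B2), none gets far enough ahead to affect another cluster. Under (B1) one may, but it is then a rarely used component of that cluster and is repelled. This slows the intruder and speeds up the leader it competes with. These contacts form an acyclic graph, so their forces cannot cancel, and a potential function keeps them small.

*Stage 3: the rest are expelled.* The leaders now contract linearly. Along any direction orthogonal to the centers, the update multiplies the parameters' coordinates by a matrix. By (2), this matrix is entrywise nonnegative, and its diagonal exceeds one at every redundant parameter. This forces divergence. ∎

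### 3.2 Score Matching Succeeds Where Gradient EM Fails

Zhang et al. (2026) study population gradient EM with gradient steps on the means, EM steps on the weights, and our initialization.

**Corollary 3.2.** *Fix $m\ge3$, $\alpha\in(0,0.01]$, and weights that have a unique maximum and satisfy $\varepsilon\le m^{-C_0}$. Fix $n\ge2C_0\log m/\pi_{\min}$. Let all pairs of centers be at distance $d^{1/2-\alpha}$, let $\eta=1/d$, and let $d$ be large. Each of the following holds with probability at least $1-1/m$.*

1. *Score matching finds every center and every weight to accuracy $e^{-d^{0.9}}$ in $O(md^2)$ steps.*
2. *Gradient EM has KL loss at least $(1-\pi_{\max})^2/3$ during its first $e^{d/100}$ steps.*

*Proof.* Part 1 is Theorem 3.1 with (B1) and $\delta=1/m$. Part 2 is Theorem 1 of Zhang et al. (2026). It applies to every equidistant configuration, since all of them are congruent. ∎

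### 3.3 Separation below $d^{1/4}$ Causes Collapse

**Theorem 3.3.** *Let $n\ge m\ge2$, let the weights be arbitrary, and assume $\Delta_{\max}^2\le\delta\sqrt d/(C_0n^2)$. With probability at least $1-\delta$, one parameter converges to $\sum_a\pi_a\mu_a^*$ and all others diverge. The loss converges to a positive limit.*

Consider equidistant centers with fixed $m,n,\delta$, where $n$ is as in Theorem 3.1 and $\varepsilon\le m^{-C_0}$. The two theorems place the transition from one surviving parameter to $m$ between $\Delta=\Omega(d^{1/4})$ and $\Delta=O(d^{1/4}\sqrt{\log d})$.

**Proof Sketch.** The squared distances of the initial parameters from the centers fluctuate by order $\sqrt d$, which now exceeds $\Delta_{\max}^2$. The same parameter therefore leads in every cluster, and the three stages run with a single leader. Appendix C proves both theorems together. ∎

## 4 Conclusion

The repulsion that makes parameters diverge for a single Gaussian is useful for mixtures. It removes exactly the redundant components, and it keeps the remaining ones from taking over each other's clusters.

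Our results concern the population loss at one noise level, data initialization, and dimension polynomial in $n$. We have not optimized $C_0$. We do not determine what happens for strongly unbalanced weights at separations between $d^{1/4}$ and $\sqrt d$. Stochastic gradients and time-averaged losses are also not covered.

## References

- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. *IEEE Trans. Inf. Theory*, 2024.
- S. Dasgupta and L. J. Schulman. A two-round variant of EM for Gaussian mixtures. *UAI*, 2000.
- J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- K. Shah, S. Chen and A. Klivans. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.
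- Y. Song and S. Ermon. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.
- A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
- A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876, 2026.
- S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *JCSS*, 2004.
- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.
- W. Xu, M. Fazel and S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. arXiv:2407.00490, 2024.
- Y. Zhang, W. Xu, M. Zhou, M. Fazel and S. S. Du. Convergence dynamics of over-parameterized score matching for a single Gaussian. arXiv:2511.22069, 2025.
- Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.
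- M. Zhou, W. Xu, M. Fazel and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

## A Additional Preliminaries

In the appendices, $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ hides universal polynomials in $n$, $1/\delta$ and $\log d$. Neither depends on $C_0$. Since $d\ge(n/\delta)^{C_0}$, we may assume that $d$ is large and that each hidden factor is at most $d^{1/100}$. For vectors, the notation bounds the norm.

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. A prime on an iterate denotes its value after one step.

We use two classical facts about a smooth probability density $\nu$ on $\mathbb R^N$.

**Lemma A.1** (Stam, 1959)**.** *$\mathrm{Ent}(\phi)-\mathrm{Ent}(\nu)\le\frac N2\log\big(\frac1N\mathbb E_\nu\|\nabla\log\nu\|^2\big)$.*

**Lemma A.2** (Brascamp & Lieb, 1976)**.** *If $-\nabla^2\log\nu\succeq I$, then $\mathrm{Cov}(\nu)\preceq I$. In particular, $\mathrm{Ent}(\nu)\le\mathrm{Ent}(\phi)$.*

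## B Proofs for Section 2 and Auxiliary Lemmas

### B.1 Proof of Lemma 2.1

Let $K(\theta)=-\mathbb E\log\sum_je^{h_j}$. As in Xu et al. (2024), Gaussian integration by parts gives
$$\nabla_{\theta_i}K=\mathbb E[w_i(\theta_i-z)]=\sum_jM_{ij}\theta_j,\qquad\text{so}\qquad \ell(\theta)=\partial_\lambda K(\lambda\theta)\big|_{\lambda=1}.$$
Differentiating in $\theta_i$ gives $\nabla_{\theta_i}\ell=\partial_\lambda\big[\lambda^2\sum_jM_{ij}(\lambda\theta)\theta_j\big]_{\lambda=1}$. The gradient formula therefore holds with
$$Q_{ij}=M_{ij}+\tfrac12\partial_\lambda M_{ij}(\lambda\theta)\big|_{\lambda=1}.$$
These entries sum to one because $\sum_{i,j}M_{ij}\equiv1$.

In the integral defining $M_{ij}(\lambda\theta)$, replace $z$ by $\lambda z$. The density becomes $\lambda^N\phi(\lambda z)$ and the logits become $\lambda^2h_l$. Differentiating gives
$$Q_{ij}=\mathbb E\big[w_iw_j(\chi+h_i+h_j-2\bar h)\big],\qquad \chi=1+\frac{N-\|z\|^2}2,\quad \bar h=\sum_lw_lh_l.\tag{3}$$
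We have $h_i-\bar h=\log w_i+H(w)$ and
$$\log\nu_{ij}=-\tfrac N2\log2\pi-\tfrac12\|z\|^2+\log(w_iw_j)+\Lambda_{ij}.$$
Substituting both into (3) proves the identity.

Write $\nu=\nu_{ij}$ and $\Lambda=\Lambda_{ij}$. Let $\Sigma(z)$ be the covariance of the points $\theta_l$ under the weights $w_l$. Then $-\nabla^2\log\nu=I+2\Sigma$, so Lemma A.2 gives the lower bound in (2).

For the upper bound, assume $\|\theta_1\|\le2\sqrt d$. Since
$$\tfrac12\sum_lw_l\|\theta_l-z\|^2-H(w)=-\log\sum_le^{-\|\theta_l-z\|^2/2}\le\tfrac12\|\theta_1-z\|^2,$$
we have $\operatorname{tr}\Sigma\le\|\theta_1-z\|^2+2\log N$. Also $\mathbb E_\nu e^{\|z\|^2/4}\le2^{N/2}e^\Lambda$, so Jensen's inequality gives $\mathbb E_\nu\|z\|^2\le2N+4\Lambda$. Integration by parts now gives
$$\mathbb E_\nu\|\nabla\log\nu\|^2=N+2\,\mathbb E_\nu\operatorname{tr}\Sigma\le30(d+\Lambda).$$
Lemma A.1 and $H(w)\le\log N$ finish the proof. ∎

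### B.2 Three Auxiliary Lemmas

In this subsection $N\le n$. The *margin* of $\theta_j$ relative to $\theta_1$ is
$$u_j=\frac{\|\theta_j\|^2-\|\theta_1\|^2}{2\|\theta_j-\theta_1\|}.$$
Thus $h_j-h_1=\|\theta_j-\theta_1\|(Z_j-u_j)$ for a standard normal $Z_j$.

**Lemma B.1** (Dropping points)**.** *Let $1\in I\subseteq[N]$ and $\|\theta_1\|\le2\sqrt d$. Suppose that $u_j\ge U$ and $\|\theta_j-\theta_1\|\ge U>0$ for all $j\notin I$. Then $\mathbb Ew_j\le2e^{-U^2/8}$ for $j\notin I$. Moreover, the value, gradient and Hessian of $\ell(\theta)-\ell(\theta_I)$ have norm at most $d^3e^{-U^2/16}$.*

*Proof.* Here we take $z\in\mathbb R^d$. If $Z_j\le U/2$, then $w_j\le e^{-U^2/2}$. This fails with probability at most $e^{-U^2/8}$, which proves the first claim. Let $\mathcal G$ be the event that $Z_j\le U/2$ for all $j\notin I$.

Put $\varrho_j=\|z-\theta_j\|$ and $Y=(1+\|z\|+\varrho_1)^4$. The integrand of $\ell$ is $\sum_{j,l}w_jw_l\theta_j^\top\theta_l$, and $\nabla_{\theta_i}w_j=w_j(\mathbf 1_{i=j}-w_i)(z-\theta_i)$. So its derivatives of order at most two consist of $O(n^4)$ terms. Each term is a product of at most four weights, times a factor of size $O((1+\|z\|+\max_j\varrho_j)^4)$. The maximum runs over the indices of those weights.

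Since $w_j\le\min\{1,e^{-(\varrho_j^2-\varrho_1^2)/2}\}$, we have $\sqrt{w_j}\,\varrho_j^4=O(Y)$. Hence each term is $O(Y\sqrt{w_j})$ for every index $j$ it contains. The same holds for $\ell(\theta_I)$.

On $\mathcal G$, a term with an index outside $I$ is $O(Ye^{-U^2/4})$. Every other term equals the corresponding term for $\ell(\theta_I)$ times a power, at most four, of $1-\sum_{j\notin I}w_j$. So the total difference on $\mathcal G$ is $O(n^5Ye^{-U^2/4})$.

Off $\mathcal G$, use Cauchy–Schwarz and $\mathbb EY^2=O(d^4)$. The resulting bound is $O(n^5d^2e^{-U^2/16})$. ∎

When $U\ge\log d$, the error is at most $d^{-10}$, and we say that the points outside $I$ *can be dropped*.

**Lemma B.2** (Distant points)**.** *Suppose $\min_l\|\theta_l\|\le2\sqrt d$ and all pairwise distances are at least $D\in[d^{1/5},d]$. Then*
$$Q_{ij}=\tilde O(1/D)\ \ (i\ne j),\qquad Q_{ii}=\mathbb E[w_i\chi]+\tilde O(1/D),\qquad \mathbb E\big|w_i-\mathbf 1\{h_i=\max_jh_j\}\big|\le N/D.$$

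*Proof.* For $i\ne j$, the variable $X=h_i-h_j$ has density at most $1/(2D)$. So $\mathbb Ee^{-|X|}$ and $\mathbb E|X|e^{-|X|}$ are at most $1/D$.

Since $w_iw_j\le e^{-|X|}$, we get $M_{ij}\le1/D$, and (2) gives the first claim. Summing (3) over $j$ gives
$$\sum_jQ_{ij}=\mathbb E[w_i\chi]+\sum_j\mathbb E[w_iw_j(h_i-h_j)],$$
which gives the second. The third follows from $|w_i-\mathbf 1\{h_i=\max_jh_j\}|\le\sum_{j\ne i}e^{-|h_i-h_j|}$. ∎

Let $Z\sim\mathcal N(0,I_N)$ and $\xi\in\mathbb R^N$. Let $\mathcal C_i$ be the event that $i$ maximizes $Z_j-\xi_j$. Define
$$P_i(\xi)=\Pr[\mathcal C_i],\qquad F_i(\xi)=P_i(\xi)+\tfrac12\xi^\top\nabla P_i(\xi).$$
Rescaling $Z$ in $P_i(\lambda\xi)$, as in the proof of (3), shows that $F_i(\xi)=\mathbb E[\mathbf 1_{\mathcal C_i}\chi(Z)]$.

**Lemma B.3** (The leader gains)**.** *We have $|F_i|\le N$. If $\xi_1=\min_l\xi_l$, then*
$$F_1-F_j\ge\frac{\min\{\xi_j-\xi_1,1\}}{7N}.$$

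*Proof.* For $l\ne i$, let
$$c_{il}=\partial_lP_i=\int\varphi(y+\xi_i)\varphi(y+\xi_l)\prod_{s\ne i,l}\Phi(y+\xi_s)\,dy.$$
Translation invariance gives $\xi^\top\nabla P_i=\sum_{l\ne i}c_{il}(\xi_l-\xi_i)$. The number $c_{il}$ is at most the $\mathcal N(0,2)$ density at $\xi_l-\xi_i$. Hence $c_{il}|\xi_l-\xi_i|\le1/4$, and $|F_i|\le N$.

Since $\varphi/\Phi$ is decreasing, $c_{1l}\ge c_{jl}$ for $l\ne1,j$. Also $\xi_l-\xi_1\ge\max\{0,\xi_l-\xi_j\}$. Therefore $\xi^\top\nabla P_1\ge\xi^\top\nabla P_j$, and $F_1-F_j\ge P_1-P_j$.

Put $\gamma=\xi_j-\xi_1$ and $X=Z_1-Z_j+\gamma\sim\mathcal N(\gamma,2)$. This variable is independent of $Z_1+Z_j$ and of the other coordinates. So there is a nondecreasing $G\ge0$ with
$$P_1=\mathbb E[\mathbf 1_{X>0}G(X)],\qquad P_j=\mathbb E[\mathbf 1_{X<0}G(-X)].$$
The density of $X$ at $-x$ is $e^{-\gamma x}$ times its density at $x$. Nondecreasing functions of $X$ are positively correlated, so
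$$P_1-P_j=\mathbb E\big[\mathbf 1_{X>0}G(X)(1-e^{-\gamma X})\big]\ge(1-e^{-\gamma})\Pr[X>1]\,P_1.$$
In particular $P_1\ge1/N$. Finally, $1-e^{-\gamma}\ge0.63\min\{\gamma,1\}$ and $\Pr[X>1]\ge0.23$. ∎

## C Proofs for Section 3

We prove Theorems 3.1 and 3.3 together by grouping the centers into *blocks*.

- For Theorem 3.1, each center is its own block. Put $\rho=0$.
- For Theorem 3.3, all centers form one block. Put $\rho=\Delta_{\max}$ and $k=n$, and read $\Delta$ as $\infty$.

A block $B$ has total weight $p_B$ and weighted mean $\bar\mu_B$. Let $p=\min_Bp_B$. In both cases $p\ge1/n$, $p_B/p\le k/2$ and $\rho^2\le\delta\sqrt d/(C_0n^2)$.

Let $I_B$ be the set of parameters drawn from components in $B$. Write $e_i=\mu_i-\bar\mu_B$ for $i\in I_B$. Let $\Pi$ be the orthogonal projection onto the span of the differences between centers.

### C.1 Initialization

Write $\mu_i^{(0)}$ as its generating center plus $z_i\sim\mathcal N(0,I_d)$. With probability at least $1-\delta$, the following hold for all blocks and all $i\ne j$:

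- (I1) $1\le|I_B|\le k$.
- (I2) $\big|\|z_i\|^2-d\big|\le\sqrt d\log d$, $\ |z_i^\top z_j|\le\sqrt d\log d$, and $\|\Pi z_i\|\le\sqrt n\log d$.
- (I3) $\big|\|z_i\|^2-\|z_j\|^2\big|\ge\delta\sqrt d/n^2$.

Indeed, (I1) is trivial for one block. Otherwise it fails with probability at most $2me^{-n\pi_{\min}/3}\le\delta/4$, by the Chernoff bound. Standard Gaussian and chi-squared tail bounds show that (I2) fails with probability at most $\delta/4$. The $\chi^2_d$ density is at most $1/(2\sqrt d)$, so (I3) fails with probability at most $\delta/2$.

The rest of the proof is deterministic. The *leader* of $B$ is the index in $I_B$ with the smallest $\|z_i\|$. All other indices are *followers*. In the term of (1) belonging to a center of $B$, margins are taken relative to the leader of $B$.

**Lemma C.1.** *In the setting of Theorem 3.1, let $i$ be the leader for center $a$, and let $j$ be drawn from center $b\ne a$. Suppose $\|e_i\|,\|e_j\|\le1.5\sqrt d$ and $\|\Pi e_i\|,\|\Pi e_j\|\le\Delta/10$. Then $\|\mu_i-\mu_j\|\ge\Delta/2$. If the margin of $j$ at center $a$ is at most $\log d$, then*
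$$\|e_i\|^2-\|e_j\|^2\ge\tfrac12\|\mu_a^*-\mu_b^*\|^2.$$

*Proof.* Let $G=\|\mu_a^*-\mu_b^*\|$ and $D=\|\mu_i-\mu_j\|$, and let $u$ be the margin. Then $0.8G\le D\le G+3\sqrt d$ and
$$2Du=G^2+2(\mu_b^*-\mu_a^*)^\top e_j+\|e_j\|^2-\|e_i\|^2\ge0.8G^2+\|e_j\|^2-\|e_i\|^2.$$
The separation assumption gives $2D\log d\le0.3G^2$. ∎

### C.2 Stage 1: A Leader Emerges

Set
$$\alpha_B=2\eta p_B\sqrt d,\qquad \alpha_0=2\eta p\sqrt d,\qquad T_1=\lceil200k\log d/\alpha_0\rceil,\qquad R_1=300k^3\log d.$$
Let $\xi_i=(\|e_i\|^2-d)/(2\sqrt d)$, and define
$$\gamma_0=\frac{\delta}{4n^2},\qquad\gamma_{\tau+1}=\gamma_\tau+\frac{\alpha_0}{20k}\min\{\gamma_\tau,1\}.$$
We prove by induction that, for $\tau\le T_1$:

- (H1) Every parameter is within $R_1$ of its initial value.
- (H2) $\xi_j-\xi_i\ge\gamma_\tau$ for each leader $i$ and each follower $j$ in its block.

At $\tau=0$, (I2) and (I3) give $\xi_j-\xi_i\ge\delta/(2n^2)-(\rho^2+\tilde O(\rho))/\sqrt d\ge\gamma_0$. Now assume both claims up to a time $\tau<T_1$.

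**Dropping other blocks.** By (I2) and (H1),
$$\big|\|e_i\|^2-d\big|\le3\sqrt dR_1,\qquad\|\Pi e_i\|\le\rho+\tilde O(1).\tag{4}$$
Since $6\sqrt dR_1\le\Delta^2/8$, Lemma C.1 shows that at each center all parameters of other blocks can be dropped.

**The gradient within a block.** Fix a center $a$ in $B$. For $i\in I_B$, put $\theta_i=\mu_i-\mu_a^*$ and $\xi_i^a=(\|\theta_i\|^2-d)/(2\sqrt d)$. The Gram matrix of the $\theta_i$ is $dI+\tilde O(\sqrt d)$. Its square root is $\sqrt d\,I+\tilde O(1)$, so there are orthonormal vectors $\omega_i$ with $\theta_i=\sqrt d\,\omega_i+\tilde O(1)$.

Put $Z_i=\omega_i^\top z$. Up to a common shift, $h_i/\sqrt d$ equals $Z_i-\xi_i^a$ plus a centered Gaussian of standard deviation $\tilde O(d^{-1/2})$. The differences $Z_i-Z_j$ have bounded density. So the events $\{h_i=\max_jh_j\}$ and $\mathcal C_i$ differ with probability $\tilde O(d^{-1/2})$.

Lemma B.2 with $D=\sqrt d$ and Cauchy–Schwarz now give
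$$Q_{ii}=F_i(\xi^a)+\tilde O(d^{-1/4}),\qquad Q_{ij}=\tilde O(d^{-1/2})\quad(i\ne j).$$
Let $\bar F_i=\sum_{a\in B}\pi_aF_i(\xi^a)/p_B$. By (1) and $\rho\le d^{1/4}$,
$$e_i'=e_i-2\eta p_B\big(\bar F_ie_i+\tilde O(d^{1/4})\big),\qquad \xi_i'=\xi_i-\alpha_B\big(\bar F_i+\tilde O(d^{-1/4})\big).\tag{5}$$

**Closing the induction.** By Lemma B.3, each step moves a parameter by at most $2k\alpha_B$. Since $2k\alpha_BT_1\le R_1$, (H1) persists.

For a leader $i$ and a follower $j$ in the same block,
$$\big|(\xi_j^a-\xi_i^a)-(\xi_j-\xi_i)\big|\le\rho\,\|\Pi(e_j-e_i)\|/\sqrt d\le\gamma_0/2.$$
So $i$ minimizes $\xi^a$ with gap at least $\gamma_\tau/2$, for every $a\in B$. Lemma B.3 gives $\bar F_i-\bar F_j\ge\min\{\gamma_\tau,1\}/(14k)$. The error in (5) is much smaller than $\gamma_0/k$, so (H2) persists.

The sequence $\gamma_\tau$ reaches $1$ within $20k\log d/\alpha_0$ steps, and then grows by $\alpha_0/(20k)$ per step. Hence $\gamma_{T_1}\ge9\log d$. At time $T_1$ we therefore have (4), and
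$$\|e_j\|^2-\|e_i\|^2\ge18\sqrt d\log d\tag{6}$$
for each leader $i$ and each follower $j$ in its block.

### C.3 Stage 2 without Contact

Let $R=\min\{\Delta,\sqrt d\}/10$. Stage 2 proves the following statement.

**Lemma C.2.** *There is a time $T=O(\log d/(\eta p))$ at which every leader satisfies $\|e_i\|\le R$. Between $T_1$ and $T$, every follower moves by at most $1$.*

We first prove it for one block, or under (B2). Take $T=T_1+\lceil\log d/(2\eta p)\rceil$. Consider the reference path on which followers are fixed and the leader of $B$ satisfies
$$e_i^{(T_1+s)}=(1-2\eta p_B)^s\,e_i^{(T_1)}.$$
We show by induction that the iterates stay within $d^{-9}$ of this path until time $T$.

Let $i$ be a leader, $j$ a follower, and $a$ a center, all in the same block. By (4) and (6),
$$\|\mu_j-\mu_a^*\|^2-\|\mu_i-\mu_a^*\|^2\ge6\sqrt d\log d.\tag{7}$$
Both distances are at most $1.5\sqrt d$. So the margin of $j$ and the distance $\|\mu_j-\mu_i\|$ are at least $\log d$, and $j$ can be dropped.

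Next let $j$ belong to another block. The function $x\mapsto(1-2\eta x)^{2s}$ has derivative at most $1/x$ in absolute value on $(0,1]$, because $2sy(1-y)^{2s-1}\le1$ for $y\in[0,1]$. Hence
$$\|e_i\|^2-\|e_j\|^2\le d\min\{1,\varepsilon\}+6\sqrt dR_1+1<\Delta^2/2.$$
By Lemma C.1, $j$ can again be dropped.

So, up to an error $d^{-10}$, the gradient is $2p_Be_i$ for the leader of $B$ and zero for followers. The accumulated error is at most $\eta(T-T_1)d^{-10}\le d^{-9}$. This closes the induction, and at time $T$ every leader has $\|e_i\|\le1$. ∎

### C.4 Stage 2 with Contact

We now prove Lemma C.2 when (B1) holds and (B2) fails. Let $A=m\Delta_{\max}/\Delta\ge2$. Then
$$d^{-1/2}\le\Delta^2/(C_0d)<\varepsilon\le A^{-C_0}.$$
Thus $d\ge A^{2C_0}$, $\Delta\le\sqrt d$ and $R=\Delta/10$. Set
$$\kappa=A^{-C_1},\qquad\beta=\kappa^{10},\qquad u_0=\sqrt{2\log(1/\beta)}.$$
Here $C_1$ is a large universal constant, and hidden constants do not depend on it. We take $C_0$ large enough that $\varepsilon\le\beta^2$ and $d^{-1/100}\le\beta^2$.

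Give the leader for center $a$ the index $a$. Define $r_a=\|e_a\|$, $r=\max_ar_a$ and $y_a=e_a-\Pi e_a$. For $a\ne b$, let
$$D_{ab}=\|\mu_a-\mu_b\|,\qquad S_{ab}=\|\mu_b-\mu_a^*\|^2-r_a^2,\qquad u_{ab}=\frac{S_{ab}}{2D_{ab}}.$$
So $u_{ab}$ is the margin of leader $b$ at center $a$. We call the ordered pair $(a,b)$ a *contact* if $u_{ab}\le\log d$.

We use the functions
$$\psi(u)=\tfrac12u\varphi(u)-\bar\Phi(u),\qquad g(u)=2u\bar\Phi(u)-\varphi(u).$$
They satisfy $dg/du=-2\psi$ and $d\psi/du=(3-u^2)\varphi/2$. For $u\ge3$, the Mills ratio bounds give $\varphi/2\le g\le\varphi\le\psi\le u\varphi$. Our potential is
$$\mathcal P=\sum_{a\ne b}g(u_{ab}).$$

Let $T$ be the first time after $T_1$ with $r\le\Delta/10$. We prove the following by induction for $T_1\le\tau\le T$:

- (L1) $\mathcal P\le g(u_0)$, and $u_{ab}\ge u_0$ for all $a\ne b$.
- (L2) $\|\Pi e_a\|\le\kappa\Delta$.
- (L3) $r_a\ge(1-\kappa)r$.
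- (L4) $|y_a^\top y_b|\le\kappa\|y_a\|\|y_b\|$ for $a\ne b$.
- (L5) In every step since $T_1$, we had $r_a'\le(1-\eta/m)r_a$, and each follower moved by at most $\eta d^{-10}$.

These hold at $T_1$, where $e_a=z_a+\tilde O(1)$ and there are no contacts. Property (L5) bounds the elapsed time by $m\log d/\eta$, so it implies Lemma C.2. Assume all five properties up to a time $\tau<T$. Then $r>\Delta/10$, and all distances from leaders to centers are $O(Ar)$.

**Step 1: Followers.** By (L5), (4) and (6), inequality (7) still holds. Also $r_a^2-\|e_j\|^2<\Delta^2/2$ for every follower $j$. As in Section C.3, all followers can be dropped at every center. Let $Q^a$ be the matrix of Lemma 2.1 for the $m$ leaders at center $a$.

**Step 2: Geometry of contacts.** By (L2)–(L4), $D_{ab}\ge r$ for all $a\ne b$. At a contact, Lemma C.1 and (L3) give
$$r_a^2-r_b^2\ge\tfrac12\|\mu_a^*-\mu_b^*\|^2>0,\qquad\|\mu_a^*-\mu_b^*\|\le2\sqrt\kappa\,r.\tag{8}$$
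Hence, at a contact,
$$\mu_b-\mu_a=r\Big(\frac{y_b}{\|y_b\|}-\frac{y_a}{\|y_a\|}\Big)+O(\sqrt\kappa\,r),\qquad D_{ab}=\sqrt2\,r\,(1+O(\sqrt\kappa)).$$

**Step 3: The matrices $Q^a$.** Fix $a$. For $b\ne a$, let
$$\Omega_b=\{h_b>h_a\}=\{\omega_b^\top z>u_{ab}\},\qquad\omega_b=(\mu_b-\mu_a)/D_{ab}.$$
If $(a,b)$ and $(a,l)$ are distinct contacts, Step 2 gives $\|\omega_b+\omega_l\|^2\le3.1$. Therefore
$$\Pr[\Omega_b\cap\Omega_l]\le\Pr[(\omega_b+\omega_l)^\top z>2u_0]\le\beta^{1.28}.$$
If either pair is not a contact, the same bound holds trivially.

Outside these intersections, and up to a null set, $\Omega_b$ is the event that $h_b$ is maximal. Lemma B.2 with $D=\Delta/2$ therefore gives $\mathbb E|w_b-\mathbf 1_{\Omega_b}|=O(m\beta^{1.28})$.

Direct integration gives $\mathbb E[\mathbf 1_{\Omega_b}\chi]=-\psi(u_{ab})$. Apply Hölder's inequality with $\|\chi\|_{L^{16}}=O(m)$, and use that the entries of $Q^a$ sum to one. We obtain
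$$Q^a_{bb}=-\psi(u_{ab})+O(m^2\beta^{6/5})\ \ (b\ne a),\qquad Q^a_{aa}=1+\sum_{b\ne a}\psi(u_{ab})+O(m^3\beta^{6/5}).\tag{9}$$
The off-diagonal entries are $\tilde O(1/\Delta)$. In particular,
$$|Q^a_{bl}-\mathbf 1_{a=b=l}|\le\sqrt\beta.\tag{10}$$

**Step 4: Properties (L2), (L4) and (L5).** By (10), $e_a'=(1-2\eta/m)e_a+O(\eta A^2\sqrt\beta\,r)$. Hence
$$r_a'/r_a=1-2\eta/m+O(\eta A^2\sqrt\beta).\tag{11}$$
Together with Step 1, this gives (L5).

Projecting the gradient formula by $\Pi$ and using (10) gives
$$\|\Pi e_a'\|\le(1-\eta/m)\|\Pi e_a\|+O(\eta m\sqrt\beta\,\Delta_{\max}).$$
Since $\sqrt\beta=\kappa^5$, this preserves (L2).

Projecting by $I-\Pi$ shows that $y_a'$ is $(1+O(\eta))y_a$ plus a vector of norm $\eta\,\tilde O(r/\Delta)$. Over the whole stage, the direction of $y_a$ therefore changes by $\tilde O(1/\Delta)$. The initial cosines are $\tilde O(d^{-1/2})$, so (L4) persists.

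**Step 5: Property (L1).** Each leader moves by $O(\eta r)$ in one step. So each $u_{ab}$ changes by $O(A\eta r)\le d^{-0.4}$ and remains above $3$, where $g$ is positive and decreasing. It is thus enough to prove $\mathcal P'\le g(u_0)$. If $\mathcal P\le g(u_0)/2$, this follows from the same bound on the change in $u_{ab}$. Assume from now on that $\mathcal P>g(u_0)/2$.

Put $J_{ab}=\psi(u_{ab})/m$ for contacts and $J_{ab}=0$ otherwise. Define the total force and the net forces by
$$J=\sum_{a,b}J_{ab},\qquad f_a=\sum_b(J_{ab}-J_{ba}).$$
Since $\psi\ge g$, we have $\beta/(20m)\le J\le1$.

Let $\sigma_a\in[m]$ be the rank of $r_a$ in increasing order. By (8), $\sigma_a>\sigma_b$ at every contact. Hence $\sum_a\sigma_af_a=\sum_{a,b}J_{ab}(\sigma_a-\sigma_b)\ge J$. By Cauchy–Schwarz,
$$\sum_{a,b}J_{ab}(f_a-f_b)=\sum_af_a^2\ge J^2/m^3.\tag{12}$$

Let $E=\sqrt\kappa\,J+A^4\beta^{6/5}$. From (8), (9) and $\varepsilon\le\beta^2$,
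$$e_a'=e_a-2\eta(1/m+f_a)e_a+O(\eta rE).$$
At a contact, it follows that
$$S_{ab}'-S_{ab}=\frac{4\eta}m\Big(r_a^2-r_b^2-(\mu_b^*-\mu_a^*)^\top e_b\Big)+4\eta r^2(f_a-f_b)+O(\eta r^2E).$$
The first term is nonnegative by (8) and (L2). The change in $D_{ab}$ alters $u_{ab}$ by only $O(\eta\log d)=O(\eta rE)$. Therefore $u_{ab}'\ge u_{ab}+x_{ab}$, where
$$x_{ab}=\sqrt2\,\eta r\big(f_a-f_b-O(E)\big).$$
Since $|x_{ab}|=O(d^{-1/2})$ and $u_{ab}\le\log d$, we get
$$g(u_{ab}')-g(u_{ab})\le g(u_{ab}+x_{ab})-g(u_{ab})=-2mJ_{ab}\,x_{ab}\,(1+O(\sqrt\kappa)).$$
Pairs that are not contacts contribute at most $\eta rd^{-9}$ in total. Summing and using (12),
$$\mathcal P'-\mathcal P\le-2\sqrt2\,m\eta r\big(J^2/m^3-O(JE)\big)+\eta rd^{-9}.$$
We have $E/J\le\sqrt\kappa+20A^5\kappa^2$. For large $C_1$ the right side is negative, which proves (L1).

**Step 6: Property (L3).** Positive margins imply $r_a\le r_b+\Delta_{\max}$. So $\min_ar_a\ge(1-\kappa/4)r$ whenever $r\ge4\Delta_{\max}/\kappa$. The same bound holds at $T_1$.

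Once $r<4\Delta_{\max}/\kappa$, property (L5) allows only $O(m\log(A/\kappa)/\eta)$ further steps. By (11), these steps change each $\log(r_a/r_b)$ by $O(A^3\sqrt\beta\log(A/\kappa))\le\kappa/4$ in total. This proves (L3) and completes the proof of Lemma C.2. ∎

### C.5 Stage 3: The Followers Are Expelled

Let $D_\tau$ be the smallest distance between a follower and a center at time $\tau$. We prove by induction that, for all $\tau\ge T$,
$$\|e_i\|\le R\ \text{ for every leader},\qquad D_\tau\ge\sqrt d/2.\tag{13}$$
This holds at $T$. Up to that time the followers have moved by only $\tilde O(1)$, so the second bound also holds at all earlier times.

Under (13), Lemma B.1 applies at each center. It applies to the followers with $U=D_\tau/4$, and to the leaders of other blocks with $U=\Delta/4$. Its first claim then gives part 3 of Theorem 3.1.

**The leaders contract.** Let $\mathcal L_0$ be the loss of the student formed by the leaders alone. The value and gradient of $\mathcal L-\mathcal L_0$ have norm at most $d^3e^{-D_\tau^2/256}$. On the convex set $\mathcal B$ where all leaders satisfy $\|e_i\|\le R$, we have
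$$\mathcal L_0=\sum_Bp_B\|e_{i_B}\|^2+\text{constant}+\mathcal R,\qquad\|\nabla\mathcal R\|,\ \|\nabla^2\mathcal R\|\le\zeta:=d^3e^{-\Delta^2/256}.$$
Here $i_B$ is the leader of $B$. For one block, $\mathcal R=0$.

Use the norm $\|e\|_\infty=\max_B\|e_{i_B}\|$. The gradient step for $\mathcal L_0$ is Lipschitz on $\mathcal B$ with constant $1-2\eta p+\eta\sqrt m\,\zeta\le1-\eta p$. It moves the point $e=0$ by at most $\eta\zeta$. So it maps $\mathcal B$ into itself and has a unique fixed point $\hat e$ there, with $\|\hat e\|_\infty\le\zeta/p\le e^{-\Delta^2/500}$.

The true update satisfies
$$\|e'\|_\infty\le(1-\eta p)R+\eta\zeta+\eta d^3e^{-d/1024}\le R,$$
so the first half of (13) persists. It also satisfies
$$\|e'-\hat e\|_\infty\le(1-\eta p)\|e-\hat e\|_\infty+\eta d^3e^{-D_\tau^2/256}.\tag{14}$$

**Signs.** Now let $Q^a$ and $M^a$ be the matrices for all $n$ parameters at center $a$, and put $\bar Q=\sum_a\pi_aQ^a$. Let $i$ be the leader of the block of $a$.

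For $(j,l)\ne(i,i)$, Lemma B.1 gives $\log(1/M^a_{jl})\ge\sqrt d/9$. By (2),
$$-d^{-10}\le Q^a_{jl}\le-M^a_{jl}<0.$$
Also $M^a_{ii}\ge0.99$, so (2) gives $0.9\le Q^a_{ii}\le\sqrt d$. Consequently:

- All off-diagonal entries of $\bar Q$ lie in $[-d^{-10},0]$.
- For each leader $i$, we have $0.8p\le\bar Q_{ii}\le\sqrt d$.
- For each follower $j$, we have $\bar Q_{jj}\le-\pi_1M^1_{jj}<0$.

**The followers do not return.** Put $y_j=(I-\Pi)e_j$. At time $T$, each follower satisfies $y_j=z_j+\tilde O(1)$. Fix a follower $l$, and let $\omega$ be the unit vector in the direction of
$$y_l^{(T)}+d^{-1/4}\sum_{j\text{ follower}}y_j^{(T)}.$$
Define the heights $s_j=\omega^\top y_j$ for all parameters. By (I2), at time $T$ we have $s_l\ge0.9\sqrt d$, and $s_j\ge2$ for every follower. Each leader has $|s_i|\le\sqrt d$.

Since $s_j=\omega^\top(\mu_j-\mu_a^*)$ for every $a$, Lemma 2.1 gives the exact recursion
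$$s'=(I-2\eta\bar Q)s.$$
This matrix is entrywise nonnegative. Let $s^-$ be the largest negative part of a leader's height. As long as all followers have nonnegative height,
$$(s^-)'\le(1-1.6\eta p+2\eta nd^{-10})\,s^-\le(1-\eta p)\,s^-,$$
and every follower satisfies
$$s_j'\ge(1+2\eta\pi_1M^1_{jj})\,s_j-2\eta nd^{-10}s^-.\tag{15}$$
Summed over all time, the subtracted terms are at most $2nd^{-10}\sqrt d/p\le1$. By induction, every follower keeps $s_j\ge1$, and $s_l\ge0.9\sqrt d-1$.

The distance from $\mu_l$ to any center is at least $s_l$. Running this induction for all followers $l$ at once proves the second half of (13).

**The followers diverge.** Suppose that some follower $j$ returns to a bounded set infinitely often. At center $1$ we have
$$w_j\ge\tfrac1n\,e^{-\|z-(\mu_j-\mu_1^*)\|^2/2}.$$
So $M^1_{jj}$ is bounded below by a positive constant at those times. By (15), $s_j$ gains a fixed positive amount infinitely often, while its total loss is at most $1$. Thus $s_j\to\infty$, which is a contradiction. Every follower therefore diverges, and $D_\tau\to\infty$.

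**Completing the proofs.** Iterating (14) gives
$$\|e^{(\tau)}-\hat e\|_\infty\le\sqrt d\,(1-\eta p)^{\tau-T}+e^{-d/2000}.$$
Since $D_\tau\to\infty$, (14) also gives $e^{(\tau)}\to\hat e$, and hence $\mathcal L\to\mathcal L_0(\hat e)$. This proves parts 1 and 2 of Theorem 3.1.

For equal weights, $\mathcal L_0$ attains its minimum value $0$ at the true centers. Uniqueness of the fixed point gives $\hat e=0$, which proves part 4.

In Theorem 3.3 there is one block, so $\hat e=0$ and the leader converges to $\sum_a\pi_a\mu_a^*$. The limiting loss is the Fisher divergence from $q$ to a single identity-covariance Gaussian. It is positive because $q$ has at least two distinct centers. ∎
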